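# Exact Minimax Rates for Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization, a decision maker takes $T$ actions and is judged by an unknown convex function of their proportions. We determine the minimax error of every such problem in which the loss and the mean feedback depend affinely on a parameter in a convex set. The answer is an explicit modulus that involves two parameters at a time. It gives the error up to constant factors when it has order $T^{-\alpha}$ with $\alpha<1$, and up to a factor $\log\log T$ in all nontrivial cases. An example shows that a power of $\log\log T$ is unavoidable. No smoothness or curvature is assumed, and any action may carry information about any part of the loss. We deduce a classification of bounded semialgebraic problems: apart from trivial and hopeless ones, their exponents are exactly the rational numbers in $[1/3,1]$.

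## Introduction

Many sequential problems are evaluated through the overall mix of the decisions taken, and not through a sum of losses. Allocating measurements, filling a basket of goods and building a portfolio are examples. Berthet and Perchet [BP17] formalized them as *bandit optimization*. The objective is an unknown convex function of the proportions $p_T$ of $K$ actions, and the same actions are the only source of information about it.

They showed that a Frank-Wolfe method with confidence bounds has error $T^{-1/2}$ for smooth losses, and $T^{-1}$ under strong convexity or a gap condition, up to logarithms and with assumptions on the position of the minimum. They also proved lower bounds of order $T^{-2/3}$ and $T^{-1/3}$ for two problems with *mixed* feedback, where an action informs about another coordinate of the gradient. This leaves the general question open. Given a class of losses and a feedback mechanism, what is the best rate, and which rates can occur?

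We answer it for models that are affine in the unknown parameter. Let $g_\theta(p)$ be the excess loss of $p$ under $\theta$, and $\mu_i(\theta)$ the mean observation returned by action $i$. The minimax error is governed by
$$
\omega(T)=\sup_{\theta,\theta'}\ \min_{p}\ \frac{g_\theta(p)+g_{\theta'}(p)}{1+T\sum_i p_i\|\mu_i(\theta)-\mu_i(\theta')\|_2^2}\,.
$$
No policy has error below $\omega(T)/32$. One algorithm has error $O(\omega(T))$ when $\omega(T)\asymp T^{-\alpha}$ with $\alpha<1$, and $O(\omega(T)\log\log T)$ in general. The constants are polynomial in $K$ and in the dimension of the observations, and rounding adds a term $O(1/T)$. Finding the rate of a problem thus becomes a deterministic calculation on pairs of losses.

Section 1 presents the setting and Section 2 the algorithm. Sections 3 and 4 contain the upper bounds, the classification, and a guarantee for models that are not affine. Lower bounds are in Section 5, and the proofs are in the appendix.

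**Notations.** We write $\Delta_K$ for the simplex of $\mathbb R^K$, with $K\ge2$, and $|y|=\sum_iy_i$ for $y\in\mathbb R_+^K$. Inequalities between vectors hold coordinatewise. The letters $c,C$ denote positive universal constants that may change from line to line. The constants hidden in $\asymp$, $\lesssim$ and $O(\cdot)$ may depend on the model, but not on $T$.

## 1. Bandit Optimization

### 1.1 Problem description

At each round $t\le T$, the decision maker takes one of $K$ actions. The vector $p_t\in\Delta_K$ records their proportions after $t$ rounds. The loss is $L(\theta,p_T)$, where $L$ is known and $\theta\in\Theta$ is not.

Each $L(\theta,\cdot)$ is convex and lower semicontinuous. It may equal $+\infty$ on a part of the boundary of $\Delta_K$ that does not depend on $\theta$. Set
$$
\varphi(\theta)=\min_{p\in\Delta_K}L(\theta,p),\qquad g_\theta(p)=L(\theta,p)-\varphi(\theta).
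$$
We assume that $B=\sup\{g_\theta(p):\theta\in\Theta,\ \min_ip_i\ge 1/(2K)\}$ is finite. This constant only enters the cost of rounding.

### 1.2 Mixed feedback and affine setting

Action $i$ returns $\mu_i(\theta)+\xi$, where $\mu_i:\Theta\to\mathbb R^{m_i}$ is a known map and $m_i\ge1$. An uninformative action has $\mu_i=0$. We write $m=\sum_im_i$. The noise vectors are independent and standard Gaussian, and the minimax error is
$$
\mathcal E(T)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\, g_\theta(p_T).
$$
Our main upper bound, Theorem 3, only requires $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/2}$ for all $v$.

**Definition 1 (Affine model).** The model is *affine* if $\Theta$ is a convex subset of a vector space, and the maps $\mu_i$ and all finite maps $L(\cdot,p)$ are affine.

The dimension of $\Theta$ may be infinite. Terms of $L$ that depend on $\theta$ alone do not change $g_\theta$, and can be ignored. For $y\in\mathbb R_+^K$, let
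$$
\|\theta-\theta'\|_y^2=\sum_iy_i\|\mu_i(\theta)-\mu_i(\theta')\|_2^2 .
$$

**Definition 2 (Modulus).** For $t>0$,
$$
\omega(t)=\sup_{\theta,\theta'\in\Theta}\ \min_{p\in\Delta_K}\ \frac{g_\theta(p)+g_{\theta'}(p)}{1+\|\theta-\theta'\|_{tp}^2}\,.
$$

A pair is easy if some allocation is nearly optimal for both parameters, or separates them at a low cost per unit of information. By definition, $\omega(t)$ is nonincreasing, $t\omega(t)$ is nondecreasing, and $\omega\le 2B$.

### 1.3 Examples

**Bandits with a convex penalty.** The loss is $F(p)+\theta^\top p$ with $F$ convex, and $\mu_i(\theta)=\theta_i$. This covers multi-armed bandits and the portfolio problem of [BP17].

**Experimental design and utility maximization.** The losses $\sum_i\theta_i/p_i$ and $-\sum_i\theta_i\log p_i$ of [BP17] are affine in $\theta\ge0$. Their divergence at the boundary needs no special treatment here.

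**Partial monitoring.** The loss is bilinear and the $\mu_i$ are arbitrary linear maps [KLK20].

**A quadratic loss with mixed feedback.** In [BP17, Section 5.3], $L(\theta,p)=\frac12\|p-(\theta,1-\theta,0)\|_2^2$ with $\theta\in[1/3,2/3]$, and only the third action observes $\theta$.

### 1.4 Comparison with other problems

Earlier bounds for global losses concern particular classes of functions and of feedback [AD14, BP17, TL19].

For cumulative losses, finite partial monitoring games have four possible rates [BFPRS14, LS19]. The same is true, up to logarithms, with linear feedback and finitely many actions [KLK20]. Against an adversary, a version of the information ratio of [RV14] determines the regret of finite-action games up to subpolynomial factors [Lat22]. The decision-estimation coefficient [FKQR21, FGH23] gives upper and lower bounds for very general stochastic problems. These differ by logarithmic factors and by the complexity of estimating the model. Our modulus follows the same principle of comparing loss with information. It applies to a loss that is not a sum over rounds, and identifies exact orders.

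The form of the result comes from Donoho and Liu [DL91], who showed that a two-point modulus governs the estimation of linear functionals over convex classes. In stochastic optimization, the minimum of our numerator is the discrepancy used in [ABRW12], and a local modulus is studied in [ZCDL16]. In those problems, collecting data does not constrain the final answer. Here every observation is an irrevocable part of it.

## 2. Tempered-Likelihood Doubling algorithm

The regret of an allocation $y\in\mathbb R_+^K$ is $R_\theta(y)=|y|\,g_\theta(y/|y|)$, with $R_\theta(0)=0$. It is convex and positively homogeneous, hence subadditive.

A *state* is a vector $n\in\{1,2,4,\dots\}^K$. Let $\hat\mu_i$ be the mean of the first $n_i$ observations of action $i$. For $\gamma\in(0,1]$, set $\eta=\gamma/(24Km)$ and
$$
Q_n(\theta')=\sum_in_i\|\hat\mu_i-\mu_i(\theta')\|_2^2,\qquad U_n(y)=\sup_{\theta'\in\Theta}R_{\theta'}(y)\,e^{-\eta Q_n(\theta')}.
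$$
Thus $U_n$ is a worst-case regret, discounted by a power of the likelihood. Choosing an allocation against the worst plausible model is also the idea behind the algorithms of [FKQR21, FGH23].

A *move* from $n$ is a vector $y\in\mathbb R_+^K$ with $|y|\le T$, such that $|y|=T$ or $y_i\ge4Kn_i$ for some $i$. Moves form a compact set on which $U_n$ is lower semicontinuous.

> **Input:** the model, $T\ge 8K$, and $\gamma\in(0,1]$.
>
> 1. Take each action once. Set $n=(1,\dots,1)$ and $y^{(1)}=\dots=y^{(K)}=0$.
> 2. Find a move $y$ that minimizes $U_n$.
> 3. If $|y|<T$, choose $i$ with $y_i\ge4Kn_i$ and set $y^{(i)}=y$. Take action $i$ another $n_i$ times, double $n_i$, and return to step 2.
> 4. If $|y|=T$, let $\bar y=\frac1{2K}\sum_iy^{(i)}+\lambda y$, with $\lambda\in[0,1]$ such that $|\bar y|=T-2K$. Choose an integer vector $v\ge\bar y+(1,\dots,1)$ with $|v|=T$, and complete the counts of the actions to $v$.

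A move is not played when it is chosen. It is stored as a justification for sampling one action, and only the last justification of each action is paid for.

The procedure is well defined, because $n_i\le1+y_i^{(i)}/(2K)$ throughout and $\frac1{2K}\sum_i|y^{(i)}|\le T/2$. The vector $v-\bar y$ has mass $2K$ and coordinates at least $1$. Subadditivity therefore gives
$$
T\,g_\theta(p_T)\le\tfrac32\max_{y\text{ chosen in step 2}}R_\theta(y)+2KB. \tag{2.1}
$$

## 3. Slow rates

The following bound holds for every affine model. We first apply it to polynomial rates slower than $1/T$.

**Theorem 3.** *In an affine model, for all $T\ge8K$, $\gamma\in(0,1]$ and $\theta\in\Theta$, the algorithm satisfies*
$$
\mathbb E_\theta\, g_\theta(p_T)\le\frac{CK^5m}{\gamma}\ \sup_{1\le t\le T}\ \frac tT\,\omega(t)\log^\gamma\!\Big(\frac{eT}t\Big)+\frac{2KB}T .
$$

The proof has two parts. From every state, there is a move whose regret grows at most like the exponential of a small multiple of the squared distance to the true parameter. Gaussian tails absorb this growth. Next, only a bounded number of states matter at the scale of the final error, so no union bound over time is needed.

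**Corollary 4 (Exact order).** *If $\omega(t)\asymp t^{-\alpha}$ for $t\ge1$, with $0\le\alpha<1$, then $\mathcal E(T)\asymp T^{-\alpha}$. The algorithm attains this rate with $\gamma=1$.*

This follows from $x^{1-\alpha}\log(e/x)\le1/(1-\alpha)$ on $(0,1]$, and from the lower bound of Theorem 8.

Consider for instance bandits with a convex penalty. Let $q,q'$ be optimal for $\theta,\theta'$, and let $p=(q+q')/2$. Then
$$
g_\theta(p)+g_{\theta'}(p)\le\tfrac12(\theta-\theta')^\top(q'-q)\le\sum_ip_i|\theta_i-\theta_i'|\le\|\theta-\theta'\|_p ,
$$
so $\omega(t)\le1/(2\sqrt t)$. The error is $O(T^{-1/2})$ for every convex $F$, with no logarithm and no smoothness. For $F=0$ the minimax error has order $\sqrt{K/T}$ [AB09], so some power of $K$ is necessary in Theorem 3.

For the quadratic loss with mixed feedback, the calculation in the proof of Theorem 6, with $a=b=2$, gives $\mathcal E(T)\asymp T^{-2/3}$. The lower bound of [BP17] is therefore tight.

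## 4. Fast rates

### 4.1 General affine models

Since $t\omega(t)$ is nondecreasing, the choice $\gamma=1/\log\log T$ gives a bound that needs no regularity of $\omega$.

**Corollary 5.** *In every affine model, for $T\ge8K$,*
$$
\frac{\omega(T)}{32}\le\mathcal E(T)\le CK^5m\,\omega(T)\log\log T+\frac{2KB}T .
$$

In particular, a rate $1/T$ is attainable up to logarithms if and only if $T\omega(T)$ is at most polylogarithmic.

For example, take a $\sigma$-strongly convex penalty, and suppose that all minimizers have coordinates at least $p_{\min}$. With $q,q'$ as above, $g_{\theta'}(q)\le(\theta-\theta')^\top(q'-q)\le\|\theta-\theta'\|_2^2/\sigma$. Hence $\omega(t)\le1/(\sigma p_{\min}t)$, and the error is $O(\log\log T/T)$.

### 4.2 Classification of rates

Call an affine model *bounded semialgebraic* if $\Theta$ is a bounded semialgebraic subset of $\mathbb R^d$ and $L$ is a bounded semialgebraic function. This includes losses built from polynomials, maxima, Euclidean norms and rational powers.

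**Theorem 6 (Classification).** *Every bounded semialgebraic affine model is of one of four types.*

1. *Trivial: one allocation is optimal for all $\theta$, and $\mathcal E(T)=O(1/T)$.*
2. *Fast: $1/T\lesssim\mathcal E(T)\lesssim(\log\log T)/T$.*
3. *Intermediate: $\mathcal E(T)\asymp T^{-\alpha}$ for a rational $\alpha\in[1/3,1)$.*
4. *Hopeless: two parameters have the same feedback and no common minimizer, and $\mathcal E(T)\asymp1$.*

*Every type, and every rational $\alpha\in[1/3,1)$, occurs. If the model is described with rational coefficients, its type and exponent are computable.*

The exponents $1/3$, $1/2$, $2/3$ and $1$ found in [BP17] are four points of this spectrum, and include both of its ends.

### 4.3 Models that are not affine

Without convexity of $\Theta$, pairs no longer suffice. Take three uninformative actions and three parameters, each of which penalizes a different action. Then $\omega=0$, while the minimax error is constant.

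The algorithm nevertheless keeps an optimality property. Let
$$
V(T)=\inf_{\text{policies}}\ \sup_{\theta}\ \sup_{\tau\le T}\ \mathbb E_\theta[\tau g_\theta(p_\tau)],
$$
where $\tau$ ranges over stopping times. This is the best regret that can be guaranteed when the process may be interrupted.

**Theorem 7.** *Let the set $\Theta$ and the maps $\mu_i$ be arbitrary, and let $L$ be as in Section 1.1. For $T\ge 8K$ and $\gamma=1/\log\log T$, the algorithm satisfies*
$$
\sup_\theta\mathbb E_\theta\, g_\theta(p_T)\le CK^6m\,\frac{V(T)}T\log\log T+\frac{2KB}T .
$$

If $L$ is linear in $p$, then $tg_\theta(p_t)$ is nondecreasing and $V(T)=T\mathcal E(T)$. The algorithm is thus minimax optimal, up to the factor and additive term above, in every structured bandit or partial monitoring problem with finitely many actions and Gaussian observations.

## 5. Lower bounds

### 5.1 Two-point lower bound

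**Theorem 8.** *In every affine model, $\mathcal E(T)\ge\omega(T)/32$ for all $T\ge1$.*

Testing the pair that defines $\omega(T)$ is not enough. A policy may identify the parameter and then correct its earlier actions, at no cost. The proof finds a harder pair inside the segment that joins the two parameters.

### 5.2 Fast rate lower bound

**Theorem 9.** *There is a bounded semialgebraic affine model with $K=7$ such that $\omega(T)\asymp1/T$ and, for large $T$,*
$$
\mathcal E(T)\ge c\,\frac{\sqrt{\log\log T}}T .
$$

Corollary 4 therefore fails at $\alpha=1$, and a power of $\log\log T$ is necessary in Corollary 5. In the example, the decision maker must detect a signal of unknown size before using a certain action heavily. The last step of the proof is the classical argument for the iterated logarithm in sequential testing [Far64].

## 6. Discussion

For affine models, curvature, boundary effects and mixed feedback affect the rate through a single function, the modulus $\omega$. It gives the exact order of every polynomial rate slower than $1/T$.

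Several questions remain. At the fast rate, the worst-case power of $\log\log T$ lies between $1/2$ and $1$. We have not optimized the dependence on $K$. Unlike Upper-Confidence Frank-Wolfe, our algorithm uses the model and the horizon, and evaluating $U_n$ may be expensive. Finally, when the model is not affine and the loss is not linear in $p$, Theorem 7 compares only with policies that can be interrupted. We do not characterize $\mathcal E(T)$ in that case.

## Appendix A. Proofs

We use Helly's theorem: compact convex subsets of $\mathbb R^k$ have a common point if every $k+1$ of them do.

In an affine model, $\varphi$ is concave. For a convex combination $\theta_w=\sum_jw_j\theta_j$, the difference $\sum_jw_jg_{\theta_j}(p)-g_{\theta_w}(p)$ equals $\varphi(\theta_w)-\sum_jw_j\varphi(\theta_j)$, which does not depend on $p$. Hence, for all $p,p'$,
$$
\sum_jw_jg_{\theta_j}(p)\le g_{\theta_w}(p)+\sum_jw_jg_{\theta_j}(p'). \tag{A.1}
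$$
We also have
$$
\min_p\,[g_\theta(p)+g_{\theta'}(p)]=2\varphi\big(\tfrac{\theta+\theta'}2\big)-\varphi(\theta)-\varphi(\theta'). \tag{A.2}
$$

For Theorem 3 we may assume $\omega>0$. Otherwise $\omega\equiv0$, and the same proof applies with $\omega$ replaced by an arbitrarily small constant.

**Lemma 10 (Growth).** *Let $t,r>0$ and $\omega(t)\le\varepsilon r$ with $\varepsilon\le1$. Suppose that $\bar\theta\in\Theta$ and $n\in\mathbb R_+^K$ satisfy $tp\le(1+g_{\bar\theta}(p)/r)\,n$ for all $p$ of finite loss. Then, for all $\theta'\in\Theta$,*
$$
\min_p\,[g_{\bar\theta}(p)+g_{\theta'}(p)]\le16\,r\exp\big(12\varepsilon\|\theta'-\bar\theta\|_n^2\big).
$$

*Proof.* Rescale so that $r=1$. Let $D=\|\theta'-\bar\theta\|_n$ and $N=2+\lfloor8\varepsilon D^2\rfloor$. Write $L_j,g_j,\varphi_j$ for the quantities at $\bar\theta+\frac jN(\theta'-\bar\theta)$. For $0\le j<N$, set
$$
b_j=(j+1)\varphi_j-j\varphi_{j+1}-\varphi_0 .
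$$
Then $b_0=0$ and $b_j-b_{j-1}=j(2\varphi_j-\varphi_{j-1}-\varphi_{j+1})$.

Fix $1\le j<N$. Let $p$ attain the minimum in Definition 2 for the points of indices $j-1$ and $j+1$, and let $x=g_{j-1}(p)+g_{j+1}(p)$. By (A.2), $b_j\le b_{j-1}+jx$. Since $L_0(p)=jL_{j-1}(p)-(j-1)L_j(p)$, we also have $g_0(p)\le b_{j-1}+jx$. The hypothesis on $\bar\theta$ gives
$$
x\le\varepsilon\Big(1+\frac{4D^2}{N^2}(1+b_{j-1}+jx)\Big).
$$
Multiply by $j\le N$ and use $4\varepsilon D^2/N\le1/2$. We obtain $jx\le2N+1+b_{j-1}$, so $b_j\le2b_{j-1}+2N+1$. Therefore
$$
b_{N-1}\le2^{N-1}(2N+1)\le4^N\le16e^{12\varepsilon D^2}.
$$
The line through $(N-1,\varphi_{N-1})$ and $(N,\varphi_N)$ takes the value $\varphi_0+b_{N-1}$ at $0$. By concavity, it lies above $\varphi$ at $N/2\le N-1$. So $2\varphi_{N/2}-\varphi_0-\varphi_N\le b_{N-1}$, and (A.2) concludes the proof. ∎

Until the end of the proof of Theorem 3, fix the true parameter $\theta$ and set
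$$
\varepsilon=\frac{\eta}{1280K^3},\qquad r_t=\frac{\omega(t)}\varepsilon,\qquad\mathcal C(n)=\{\theta'\in\Theta:\eta\|\theta'-\theta\|_n^2\le1\}.
$$
The sets $\mathcal C(n)$ are convex and deterministic, and they shrink as $n$ grows.

**Lemma 11 (A cheap move).** *For every state $n$, there are $t=t(n)\in[1,T]$, a parameter $\bar\theta\in\mathcal C(n)$ and a move $y$ such that:*

*(a) $tp\le20K^2(1+g_{\bar\theta}(p)/r_t)\,n$ for all $p$;*

*(b) some minimizer $\bar p$ of $g_{\bar\theta}$ satisfies $g_\theta(\bar p)\le r_t$;*

*(c) $R_{\theta'}(y)\le CKtr_t\exp(\eta\|\theta'-\theta\|_n^2/2)$ for all $\theta'\in\Theta$.*

*Proof.* **Choice of $t$.** Let
$$
\beta_i(t)=\inf_{\theta'\in\mathcal C(n)}\max\{p_i:g_{\theta'}(p)\le r_t\}.
$$
Let $t$ be the largest of $T,T/2,T/4,\dots$ such that $t\beta_i(t)<8Kn_i$ for all $i$. Every $t<8K$ qualifies, so $t\ge1$. If $t<T$, then $2t$ fails for some index $i_0$. As $r_t\ge r_{2t}$, this gives $t\beta_{i_0}(t)\ge4Kn_{i_0}$. If $t=T$, take $i_0=1$. Rescale so that $r_t=1$.

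For each $i$, choose $\theta_i\in\mathcal C(n)$ such that $g_{\theta_i}(p)\le1$ implies $tp_i\le8Kn_i$. Mixing any $p$, with weight $1/(1+g_{\theta_i}(p))$, with a minimizer of $g_{\theta_i}$ produces a point of gap at most $1$. Hence
$$
tp_i\le8Kn_i(1+g_{\theta_i}(p))\quad\text{for all }p. \tag{A.3}
$$

**A common near-minimizer.** Take any $\theta_{K+1},\dots,\theta_{2K}\in\mathcal C(n)$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_{2K}$, and let $\bar p$ minimize $g_{\bar\theta}$. We claim that $F=\max_lg_{\theta_l}(\bar p)\le1$.

Let $j$ attain this maximum, and put $\theta'=\bar\theta+(\bar\theta-\theta_j)/(4K)$. This is a convex combination of the $\theta_l$, with all weights at least $1/(4K)$. Let $p$ attain the minimum in Definition 2 for $(\theta_j,\theta')$, and let $x=g_{\theta_j}(p)+g_{\theta'}(p)$.

We apply (A.1) twice. At $\theta'$, it gives $g_{\theta_l}(p)\le4K(x+F)$ for all $l$. At $\bar\theta=(\theta_j+4K\theta')/(4K+1)$, it gives $F\le(4K+1)x$, so $x+F\le5Kx$. By (A.3) and $\|\theta_j-\theta'\|_n^2\le4/\eta$,
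$$
x\le\varepsilon\Big(1+\frac{32K}\eta(1+20K^2x)\Big)\le\frac{33}{1280K^2}+\frac x2 .
$$
Thus $F\le5Kx\le1$, as claimed. Another use of (A.1) now yields
$$
g_{\theta_l}(p)\le2K(g_{\bar\theta}(p)+1)\quad\text{for all }p\text{ and }l\le2K. \tag{A.4}
$$

Since $\bar\theta\in\mathcal C(n)$, some $p$ has $g_{\bar\theta}(p)\le1$ and $p_{i_0}\ge\beta_{i_0}(t)$. By (A.4), any $K$ of the compact convex sets
$$
\{p\in\Delta_K:p_{i_0}\ge\beta_{i_0}(t),\ g_{\theta'}(p)\le4K\},\qquad\theta'\in\mathcal C(n),
$$
intersect. By Helly's theorem they all contain a point $q$. The vector $y=tq$ is a move.

**Conclusion.** Now take $\theta_{K+1}=\dots=\theta_{2K}=\theta$, so that $\sqrt\eta\|\bar\theta-\theta\|_n\le1/2$. Part (a) follows from (A.3) and (A.4), and part (b) from $F\le1$.

For (c), let $\theta'\in\Theta$, $D=\sqrt\eta\|\theta'-\theta\|_n$ and $s=1/(2D+1)$. The point $(1-s)\bar\theta+s\theta'$ belongs to $\mathcal C(n)$. By (A.1), and Lemma 10 applied to the vector $20K^2n$,
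$$
s\,g_{\theta'}(q)\le4K+\min_p[g_{\bar\theta}(p)+g_{\theta'}(p)]\le4K+16\exp\big(\tfrac3{32}(D+\tfrac12)^2\big).
$$
It follows that $g_{\theta'}(q)\le CKe^{D^2/2}$. ∎

Call a state $n$ *$z$-affordable* if, for each $i$ with $n_i>1$, there is $y\in\mathbb R_+^K$ with $|y|\le T$, $y_i\ge n_i$ and $R_{\theta'}(y)\le z$ for all $\theta'\in\mathcal C(n)$. Set $z_0=KTr_T$. For an integer $k\ge0$, let $S_k$ be the set of $2^kz_0$-affordable states with $t(n)\ge2^{-k}T$. These sets are deterministic.

**Lemma 12 (Few states matter).** *The set $S_k$ has at most $(12K(k+1))^K$ elements.*

*Proof.* Let $n,n'\in S_k$, and suppose that $\Lambda=\max_in_i'/n_i$ exceeds $1$. Let $i$ attain the maximum, and let $y$ witness the affordability of $n'$ at $i$. Take $t=t(n)$ and $\bar\theta$ from Lemma 11.

With $s=\Lambda^{-1/2}$, the point $(1-s)\theta+s\bar\theta$ lies in $\mathcal C(n')$. By (A.1) and Lemma 11(b), $R_{\bar\theta}(y)\le\sqrt\Lambda\,(z+Tr_t)$, where $z=2^kz_0$. Lemma 11(a), applied to $y/|y|$, then gives
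$$
\Lambda\le\frac{y_i}{n_i}\le20K^2\Big(\frac Tt+\frac{R_{\bar\theta}(y)}{tr_t}\Big)\le20K^2\sqrt\Lambda\Big(\frac{2T}t+\frac z{tr_t}\Big).
$$
Since $r_t\ge r_T$ and $T/t\le2^k$, we get $\sqrt\Lambda\le40K^34^k$. Each coordinate therefore takes at most $12+6\log_2K+4k\le12K(k+1)$ values on $S_k$. ∎

**Proof of Theorem 3.** Generate the observations of each action in advance, so that $Q_n=Q_n(\theta)$ is defined for every state. We have $Q_n=\|X\|_2^2$ for a sub-Gaussian vector $X\in\mathbb R^m$. With $G$ an independent standard Gaussian vector,
$$
\mathbb Ee^{Q_n/4}=\mathbb Ee^{\langle X,G\rangle/\sqrt2}\le\mathbb Ee^{\|G\|_2^2/4}=2^{m/2}. \tag{A.5}
$$

Since $\|\theta'-\theta\|_n^2\le2Q_n(\theta')+2Q_n$, Lemma 11(c) gives $\min U_n\le CKtr_te^{\eta Q_n}$, with $t=t(n)$. For $\theta'\in\mathcal C(n)$ we have $\eta Q_n(\theta')\le2\eta Q_n+2$. So, for a universal constant $C_1$, the move chosen at $n$ satisfies
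$$
\sup_{\theta'\in\mathcal C(n)}R_{\theta'}(y)\le Z_n:=C_1K\,t(n)\,r_{t(n)}\,e^{3\eta Q_n}.
$$
Let $Z$ be the largest $Z_n$ over the visited states. The stored moves show that every visited state is $Z$-affordable. By (2.1), it suffices to bound $\mathbb EZ$.

Define
$$
W=\sum_{k\ge0}\frac{1}{2^m(12K)^K(k+1)^{K+2}}\sum_{n\in S_k}e^{Q_n/4}.
$$
By Lemma 12, (A.5) and $m\ge K\ge2$, we have $\mathbb EW\le1$. Bound a single term of this sum by $W$, and raise the inequality to the power $12\eta=\gamma/(2Km)$. This gives
$$
e^{3\eta Q_n}\le3(1+W)^{1/2}(k+1)^\gamma\qquad\text{for all }k\text{ and }n\in S_k. \tag{A.6}
$$

Let $n$ be a visited state with $Z_n=Z$, and $t=t(n)$. Let $k\ge0$ be the least integer with $2^k\ge\max(T/t,Z/z_0)$. Then $n\in S_k$ and
$$
(k+1)^\gamma\le3\log^\gamma(eT/t)+2\sqrt{Z/z_0}.
$$
Put $H=K\sup_{1\le s\le T}sr_s\log^\gamma(eT/s)$, so that $Ktr_t\le z_0\le H$. By (A.6),
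$$
Z\le C(1+W)^{1/2}\big(H+\sqrt{HZ}\big).
$$
Hence $Z\le C(1+W)H$ and $\mathbb EZ\le CH$. As $r_s=30720\,K^4m\,\omega(s)/\gamma$, the theorem follows. ∎

**Proof of Theorem 6.** If $\omega\equiv0$, then $\varphi$ is affine by (A.2) and concavity. A minimizer at the average of finitely many parameters is then optimal for each of them. By compactness, one allocation is optimal for all $\theta$, and the model is trivial.

Otherwise, $\omega$ is positive. We use three standard facts from real algebraic geometry [BCR98]. Sets defined by first-order formulas over the real field are semialgebraic. Sentences with rational coefficients are decidable. A positive semialgebraic function of $t$ is equivalent at infinity to a constant times a rational power of $t$.

Thus $\omega(t)\asymp t^{-\alpha}$ with $\alpha$ rational, and the two monotonicity properties of $\omega$ force $\alpha\in[0,1]$. To compute $\alpha$, first decide whether $\omega(1)=0$. If not, enumerate the rationals until $t^\alpha\omega(t)$ is bounded above and away from zero on $[1,\infty)$. Corollaries 4 and 5 give the stated orders.

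*The gap below $1/3$.* If two parameters have the same feedback and no common minimizer, then $\alpha=0$. Suppose there is no such pair. Working in the affine hull of $\Theta$, we may assume that $\Theta$ contains the closed ball of radius $\varrho>0$ around $0$. Since $L$ is bounded and affine in $\theta$, the gap $g_\theta(p)$ is Lipschitz in $\theta$, uniformly in $p$.

Let $\delta=\|\mu(\theta)-\mu(\theta')\|_2$, where $\mu=(\mu_1,\dots,\mu_K)$. Write $\theta'-\theta=v+w$, with $v$ in the kernel of the linear part of $\mu$ and $\|w\|_2\lesssim\delta$. Let $\lambda=\|w\|_2/(\|w\|_2+\varrho)$. The points $(1-\lambda)\theta$ and $(1-\lambda)(\theta'-w)$ lie in $\Theta$ and have the same feedback, so they share a minimizer. They are within $O(\delta)$ of $\theta$ and $\theta'$.

Mix this minimizer with the uniform allocation, giving the latter weight $\min(\delta,1)$. As $\delta$ is bounded, the resulting $p$ has $g_\theta(p)+g_{\theta'}(p)\lesssim\delta$ and $\|\theta-\theta'\|_p^2\gtrsim\delta^3$. Hence $\omega(t)\lesssim\sup_\delta\delta/(1+t\delta^3)\lesssim t^{-1/3}$.

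*All exponents occur.* Take $K=3$, $\Theta=[-1/2,1/2]$, $\mu_1=\mu_2=0$ and $\mu_3(\theta)=\theta$. Let $u=p_1-p_2$. For a rational $a\ge1$, consider
$$
L=-\theta u+p_3^a\quad(\text{case }b=1),\qquad L=u^2-2\theta u+p_3^a\quad(\text{case }b=2).
$$
Let $\delta=|\theta-\theta'|$. For a pair without a common minimizer, one can take $p_3=\delta^{b/a}/2$ and obtain a sum of gaps $O(\delta^b)$. Hence
$$
\omega(t)\lesssim\sup_\delta\frac{\delta^b}{1+t\delta^{2+b/a}}\lesssim t^{-ab/(2a+b)}.
$$
Conversely, take the pair $\p\delta/2$, that is $\theta=\delta/2$ and $\theta'=-\delta/2$, with $t\delta^{2+b/a}=1$. For every $p$, the numerator in Definition 2 is at least $(\delta^b+p_3^a)/2$. The denominator is $1+p_3\delta^{-b/a}\le2+p_3^a\delta^{-b}$. So $\alpha=ab/(2a+b)$.

This exponent ranges over the rationals of $[1/3,1/2)$ for $b=1$, and of $[1/2,1)$ for $b=2$. Removing the feedback gives a hopeless model, $L=0$ is trivial, and Theorem 9 provides a fast one. ∎

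**Proof of Theorem 7.** Fix $V>V(T)$ and a policy that guarantees $V$. Fix $\theta$ and a state $n$. Run that policy until some action $i$ has been taken at least $\eta n_i/2$ times, or until time $T$. Let $Y$ be the vector of counts at that time.

The vector $Y$ depends only on internal randomization and on the first $\lfloor\eta n_i/2\rfloor$ observations of each action $i$. Write $D_{\theta'}^2=\eta\|\theta'-\theta\|_n^2$. Under $\theta'$, the likelihood ratio of these observations has second moment at most $e^{D_{\theta'}^2/2}$. With $x_{\theta'}=4(K+1)^4Ve^{D_{\theta'}^2/2}$, the Cauchy-Schwarz and Markov inequalities give
$$
\mathbb P_\theta\big(R_{\theta'}(Y)>x_{\theta'}\big)\le\frac1{2(K+1)^2}.
$$

Now $Y$ lies in one of the $K+1$ compact convex subsets $\{|y|=T\}$ and $\{|y|\le T,\ y_i\ge\eta n_i/2\}$ of $\mathbb R_+^K$. One of them, say $\mathcal H$, has $\mathbb P_\theta$-probability at least $1/(K+1)$. Any $K+1$ of the sets $\mathcal H\cap\{R_{\theta'}\le x_{\theta'}\}$ therefore intersect. By Helly's theorem they all contain a point $y$.

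Multiplying $y$ by $\min(8K/\eta,\,T/|y|)$ gives a move whose regret is at most $CK^5Ve^{D_{\theta'}^2/2}/\eta$ for every $\theta'$. As in the proof of Theorem 3, the move that our algorithm chooses at $n$ has regret at most $CK^5Ve^{2\eta Q_n}/\eta$ under $\theta$.

At most $(1+\log_2T)^K$ states can be visited. By Jensen's inequality and (A.5),
$$
\mathbb E\max_ne^{2\eta Q_n}\le\big(2^{m/2}(1+\log_2T)^K\big)^{8\eta}\le C .
$$
We conclude with (2.1). ∎

**Proof of Theorem 8.** Fix $\theta_0,\theta_1$ for which the minimum in Definition 2, at $t=T$, is positive. Rescale the loss so that it equals $1$. With $I(p)=\|\theta_0-\theta_1\|_{Tp}^2$, we then have $g_0+g_1\ge1+I$. Here and below, an index $s$ refers to $\theta_s=(1-s)\theta_0+s\theta_1$. We show that every policy has error at least $1/32$ at some $\theta_s$.

Let $J(s)=\varphi(\theta_s)-(1-s)\varphi(\theta_0)-s\varphi(\theta_1)$. This function is concave and upper semicontinuous on $[0,1]$, hence continuous. It vanishes at the endpoints, and $J(1/2)\ge1/2$. Therefore
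$$
M=\max_{0<s<1}\frac{J(s)-1/4}{s(1-s)}
$$
is at least $1$ and is attained at some $s$. By symmetry, assume $s\le1/2$.

We may suppose that the error at $\theta_s$ is at most $1/4$. Since $sI\le(1-s)g_0+sg_1=g_s+J(s)$,
$$
\mathbb E_s\,I(p_T)\le\frac1{2s}+M .
$$
Let $h=\min\big(s,1/(4\sqrt M)\big)$. The chain rule gives
$$
\mathrm{KL}(\mathbb P_s,\mathbb P_{s\pm h})=\tfrac12h^2\,\mathbb E_s\,I(p_T)\le\tfrac3{32}.
$$
By Pinsker's inequality, $\mathbb P_{s-h}$ and $\mathbb P_{s+h}$ are within total variation $1/2$.

By (A.2), $\min_p(g_{s-h}+g_{s+h})=2J(s)-J(s-h)-J(s+h)$. Recall that $J(x)\le1/4+Mx(1-x)$, with equality at $x=s$. If $h<s$, the second difference is thus at least $2Mh^2=1/8$. If $h=s$, it is at least $1/4$, because $J(0)=0$. In both cases, the errors at $\theta_{s-h}$ and $\theta_{s+h}$ sum to at least $1/16$. ∎

**Proof of Theorem 9.** *The model.* Let $\theta=(a,b)\in\Theta=[0,\frac12]\times[-\frac12,\frac12]$. Actions 1 and 2 observe $a$, action 3 observes $b$, and the other four are uninformative. With $b_\pm=\max(\pm b,0)$, define
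$$
\Psi(\theta,p)=a^2\big(1+(1-p_1)b_+^2+(1-p_2)b_-^2\big),\qquad u(p)=4(p_4-p_5,\ p_6-p_7),
$$
$$
L(\theta,p)=p_3-2a\sqrt{p_3}+\max_{\theta'\in\Theta}\big\{\langle\theta'-\theta,u(p)\rangle-\Psi(\theta',p)\big\}.
$$
This loss is bounded, semialgebraic, affine in $\theta$ and convex in $p$.

The function $\Psi(\cdot,p)$ is continuously differentiable. On each side of $b=0$ it equals $a^2(1+kb^2)$ for some $k\in[0,1]$. Its Hessian has nonnegative diagonal and determinant $4ka^2(1-3kb^2)\ge0$, and is at most $\operatorname{diag}(5,4a^2)$. In particular $\Psi(\cdot,p)$ is convex.

Moreover $\|\nabla_\theta\Psi\|_1\le3/2$. So whenever $p_1+p_2+p_3\le1/2$, the other coordinates can be chosen to make $u(p)=\nabla_\theta\Psi(\theta',p)$, for any given $\theta'$. The maximum in $L$ is then attained at $\theta'$. It follows that $\varphi(\theta)=-a^2(2+b^2)$ and
$$
g_\theta(p)\ge(\sqrt{p_3}-a)^2+a^2(p_1b_+^2+p_2b_-^2). \tag{A.7}
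$$
When $u(p)=\nabla_\theta\Psi(\theta',p)$, the two sides of (A.7) differ by the Bregman divergence of $\Psi(\cdot,p)$ between $\theta$ and $\theta'$.

*The modulus.* Take $\theta,\theta'$ with $a\ge a'$, and let $p_3=a^2$. Let $(p_1,p_2)$ be $(0,1/4)$ if $b+b'\ge0$, and $(1/4,0)$ otherwise. Choose $u(p)=\nabla_\theta\Psi(\theta',p)$. Then
$$
g_\theta(p)+g_{\theta'}(p)\le C\big((a-a')^2+a^2(b-b')^2\big)\le C\|\theta-\theta'\|_p^2 .
$$
So $\omega(T)\le C/T$. As $\varphi$ is not affine, we also have $T\omega(T)\ge\omega(1)>0$.

*The error.* Suppose that a policy has $T\,\mathbb E_\theta g_\theta(p_T)\le M$ for all $\theta$, where $M\ge1$ is an integer. Let $A$ be the event that action 3 is taken more than $100M$ times. Let $S$ count the uses of actions 1 and 2 before this happens, or up to time $T$ if it does not. Markov's inequality and (A.7) give
$$
\mathbb P_{(0,0)}(A)\le0.01,\qquad\mathbb P_{(a,0)}(A)\ge0.99\quad\text{if }Ta^2\ge400M .
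$$
Fix such an $a$, and let $b_0=1/(100\sqrt M)$.

By (A.7), under $(a,b_0)$ action 1 is taken more than $10^6M^2/a^2$ times with probability at most $0.01$. The same holds for action 2 under $(a,-b_0)$. Replacing $\pm b_0$ by $0$ changes the law of the first $100M$ observations of action 3 by at most $0.05$ in total variation. With $H=2\cdot10^6M^2$, we obtain
$$
\mathbb P_{(a,0)}(S>H/a^2)\le0.12 .
$$
The event $A\cap\{S\le0.01/a^2\}$ depends on at most $0.01/a^2$ observations of $a$. By comparison with $(0,0)$, its probability under $(a,0)$ is at most $0.06$. Therefore
$$
E_a=A\cap\{0.01/a^2<S\le H/a^2\}
$$
has probability at least $0.81$ under $(a,0)$. It depends on at most $H/a^2$ observations of $a$, so the Cauchy-Schwarz inequality gives $\mathbb P_{(0,0)}(E_a)\ge0.81^2e^{-H}\ge e^{-H}/2$.

For $a^2=(100H)^{-k}/4$ with $k=0,1,\dots$, these events are disjoint. At least $\log(T/(1600M))/\log(100H)$ of these values satisfy $Ta^2\ge400M$. Hence
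$$
\log\frac T{1600M}\le2e^H\log(100H),
$$
which implies $M\ge c\sqrt{\log\log T}$ for large $T$. ∎
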